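# Near-optimal sparsity for noise-stable deep nets via a simulation approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Ge, Neyshabur and Zhang showed that a noise-stable deep net can be described by a small number $q$ of effective parameters. The net so described is still dense, and is no cheaper to run than the original. We ask how many weights a noise-stable net really needs in order to keep its outputs on $m\ge q$ training points. Up to logarithmic factors, the answer is $\sqrt{qm}$ for pruning within the given architecture, and $q$ if a few auxiliary neurons may be added. Both bounds are tight in the worst case.

The second bound follows from a theorem about all ReLU nets. A net with $n$ inputs, $H$ neurons and Gaussian weight noise can be simulated in total variation, on each input, by a random ReLU circuit with $\tilde O(n+H+k)$ wires. Here $k/2$ is the KL divergence in the usual PAC-Bayes bound. Thus the description length of a flat minimum also bounds the cost of evaluating it.

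## 1 Introduction

A deep net can be "compressible" in two senses. In generalization theory it has a short description. In practice it can be replaced by a net with few weights, which is cheap to run. The first property is often offered as an explanation of the second, but a short description may be expensive to evaluate.

Short descriptions are well understood. If the weights $A^i$ tolerate Gaussian noise of standard deviation $\sigma_i$, then about $k=\sum_i\|A^i\|_F^2/\sigma_i^2$ bits suffice (Hinton and van Camp, 1993; Havasi et al., 2019). Quantities of this kind drive PAC-Bayes bounds (Langford and Caruana, 2001; Dziugaite and Roy, 2017). Arora et al. (2018) derive a parameter count $q$ from measurable noise stability properties. Their compressed layer is a combination of dense random matrices kept in a "helper string", so it has as many nonzero weights as before. They prune only linear classifiers, and there they obtain a rate of $m^{-1/3}$ in place of $m^{-1/2}$.

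This leaves a basic question. *Does a noise-stable net have a sparse equivalent, and can pruning find it?*

**Contributions of this paper.**

1. A simulation theorem (Section 4). Every ReLU net with Gaussian weight noise is simulated by a random circuit with $\tilde O(n+H+k)$ wires. No Lipschitz constant, Jacobian or data distribution enters. Consequently a noise-stable net has an equivalent with $\tilde O(q)$ wires, whatever its input dimension, and with no helper string.
2. A pruning algorithm (Section 5) that stays within the architecture. It keeps $\tilde O(q+\sqrt{qm})$ weights, or $O(q/\zeta)$ if a $\zeta$ fraction of the training points may be lost.
3. Matching lower bounds (Section 2). They also show that the $m^{-1/3}$ rate cannot be repaired by a better pruning algorithm.

One hypothesis of Arora et al., interlayer smoothness, refers to the noise of their own algorithm, so it has to be restated. For the $\tilde O(q)$ bound we assume it for Gaussian noise. In Section 5 we assume it for the pruning noise. The simulation theorem and the lower bounds need no such assumption.

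The main difficulty is that the upper layers are only known to tolerate *Gaussian* noise. The error from pruning a neuron is not Gaussian, and its law depends on the input. Making that error small enough to hide under the noise costs a power of the width. We instead convert it into Gaussian noise. A few independently pruned copies of the neuron vote on which of several hard-wired offsets to add, and the vote implements rejection sampling.

**Other related works.** Entrywise sampling approximates an $h\times n$ matrix to spectral error $\sigma$ with $\tilde O((n+h)\|A\|_F^2/\sigma^2)$ entries (Achlioptas and McSherry, 2007). For simulation we replace this product by a sum. Baykal et al. (2019) prune by empirical sensitivities, with bounds that multiply cancellation factors across layers. Narrow approximating nets are known under spectral decay and Lipschitz bounds between layers (Suzuki et al., 2020). They are also known for analytic activations, with width exponential in the input dimension (Wang et al., 2026), and for mean-field Bayesian nets, with width exponential in depth (Vaintrob and Hänni, 2026). Zhou et al. (2019) and Lotfi et al. (2022) go in the opposite direction, from practical compression to PAC-Bayes bounds. We know of no earlier bound on circuit size that is nearly linear in $H+k$.

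The tools in our construction are known. We use the random Hadamard rotation of Ailon and Chazelle (2006), the column sampling of Drineas et al. (2006), and the norm approximation of Ben-Tal and Nemirovski (2001). The vote is a continuous version of the exponential Bernoulli race of Dughmi et al. (2017). Rejection sampling is used to produce Gaussians in average-case reductions (Brennan et al., 2018). Fathollah Pour and Ashtiani (2022) compose noisy layers in total variation to bound covering numbers.

**Notation.** A net of depth $d$ computes $x^i=A^iu^{i-1}$, where $u^0=x\in\mathbb R^n$, $u^i=\phi(x^i)$ and $\phi$ is the ReLU. Its output is $f_A(x)=x^d$. Layer $i$ has $h^i$ neurons, and $H=\sum_{i\ge1}h^i$. The norm $\|\cdot\|$ is Euclidean. The training set $S$ has $m$ points, which we take to be unit vectors since $f_A$ is positively homogeneous.

The map from $x^i$ to $x^j$ is $M^{i,j}$. Its Jacobian at the current input is $J^{i,j}$, with the convention $\phi'(0)=0$. Thus $J^{i,i}=I$ and $J^{i,j}x^i=x^j$.

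The *noisy net* $f_{A+\sigma G}$ has weights $A^i+\sigma_iG^i$, where $\sigma_i>0$ and all entries of the $G^i$ are independent standard Gaussians. We put
$$k=\sum_{i=1}^d\|A^i\|_F^2/\sigma_i^2 .$$
This is twice the KL divergence of the noisy weights from pure noise. Total variation distance is written TV. The notation $\tilde O$ hides powers of logarithms of its argument and of $m$.

## 2 Compression and Sparsity

We first fix what has to be preserved, and what counts as a sparse net.

**Definition 1 (matching).** A function $g$ *$\varepsilon$-matches* $f$ at $x$ if $\|g(x)-f(x)\|_\infty\le\varepsilon\|f(x)\|$.

For $\varepsilon=\gamma/\max_{x\in S}\|f(x)\|$, matching on $S$ gives the closeness required by the $(\gamma,S)$-compression of Arora et al. For scalar outputs, $\frac12$-matching preserves the sign.

**Definition 2 (pruning).** A *pruning* of $f_A$ is a net $f_{\hat A}$ with the same layer sizes in which all zero weights remain zero. The surviving weights may take any values. Its size is the number of nonzero weights.

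**Definition 3 (circuit).** A *ReLU circuit* is an acyclic network whose inputs are the coordinates of $x$ and the constant $1$. Each gate computes a weighted sum of its predecessors, optionally followed by $\phi$. Its size is the number of wires.

A linear gate is the difference of two ReLU gates, so allowing linear gates affects size only by a constant factor.

### 2.1 Example 1: Pruning a linear classifier

A linear classifier with margin $\gamma$ has $O(1/\gamma^2)$ effective parameters. Pruning cannot reach this number. Below, a classifier $v$ errs on $(x,y)$ if $y\langle v,x\rangle\le0$.

**Theorem 2.1.** *Let $0<\gamma\le1$ and $m\ge3$. There is an absolute constant $c_0>0$ such that the following hold.*

*(a) If $m\ge\gamma^{-2}$, there are $m$ labeled unit vectors, separable with margin $\gamma/2$, on which every error-free linear classifier has at least $\sqrt m/(2\gamma)$ nonzero weights.*

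*(b) Let $K$ be an integer with $\gamma^{-2}\le K\le c_0\gamma^{-1}\sqrt{m/\ln m}$. There are $m$ labeled unit vectors, separable with margin $\gamma/4$, on which every linear classifier with at most $K$ nonzero weights has training error at least $1/(128\gamma^2K)$.*

The proof is in Appendix A.

*Remarks.* (1) The theorem allows any choice of support and any retraining. Adding $(-x,-y)$ for each example extends it, up to constants, to classifiers with a bias.

(2) Arora et al. bound the test error of a $K$-sparse classifier with training error $\zeta$ by $\zeta+\tilde O(\sqrt{K/m})$. Suppose $\gamma^2m$ exceeds a large multiple of $\ln^3m$, and apply (b) with threshold $\lceil(m/\gamma^4)^{1/3}\rceil$. Above this sparsity the second term is $\Omega((\gamma^2m)^{-1/3})$, and below it the first term is. So no pruning method improves the rate given by that bound.

### 2.2 Example 2: A limit for all circuits

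Let $w=\mathbf 1/\sqrt n$ and $S=\{\pm e_1,\dots,\pm e_n\}$, with repetitions if more points are wanted. The margin is $\gamma=1/\sqrt n$. A circuit that ignores coordinate $j$ gives the same output on $e_j$ and $-e_j$. Hence every circuit that $\frac12$-matches $w$ on $S$ has at least $1/\gamma^2$ wires.

## 3 Noise stability and flatness

We recall the quantities of Arora et al. Assume that $x^i\neq0$ for all $i$ and all $x\in S$.

**Definition 4 (cushions and contraction).** The *layer cushion* $\mu_i$, the *minimal interlayer cushion* $\mu_{i\to}$ and the *activation contraction* $c\ge1$ are the best constants such that, for all $x\in S$,
$$\mu_i\|A^i\|_F\|u^{i-1}\|\le\|x^i\|,\qquad \mu_{i\to}\|J^{i,j}\|_F\|x^i\|\le\|x^j\|\ \ (j\ge i),\qquad \|x^i\|\le c\|u^i\|\ \ (1\le i<d).$$

For an accuracy $0<\varepsilon\le1$, their parameter count is, up to a logarithm,
$$q=\sum_{i=1}^dq_i,\qquad q_i=\Big(\frac{cd}{\varepsilon\,\mu_i\,\mu_{i\to}}\Big)^2 .$$
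The case $j=i$ gives $\mu_{i\to}\le1/\sqrt{h^i}$. Since $\mu_i\le1$, we have $H\le q$.

A linear classifier with margin $\gamma$ has $q\le4/\gamma^2$ at $\varepsilon=\frac12$. In these terms, Section 2 gives lower bounds of $\Omega(\sqrt{qm})$ for pruning and $\Omega(q)$ for circuits.

Given perturbed weights $\hat A$, write $\hat x^i$ and $\hat u^i$ for the perturbed activations, and put
$$\eta^i=\hat x^i-x^i,\qquad \bar\eta^i=A^i\hat u^{i-1}-x^i,\qquad \xi^i=\eta^i-\bar\eta^i=(\hat A^i-A^i)\hat u^{i-1}.$$

**Definition 5 (smoothness).** The weights $\hat A$ are *smooth at $x$* if, for all $i<j$ and $\eta\in\{\eta^i,\bar\eta^i\}$,
$$\|M^{i,j}(x^i+\eta)-J^{i,j}(x^i+\eta)\|\le\frac{\|\eta\|\,\|x^j\|}{3d\,\|x^i\|}.$$

This is the condition $\rho\ge3d$ of Arora et al., applied to the two noise vectors that occur in their proof. The next lemma is their error propagation argument, arranged so that the linear terms form a martingale. Let $\chi_l$ be the indicator of $\|\hat u^{l-1}\|\le2c\|u^{l-1}\|$, and let
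$$Z^{i,j}=\frac1{\|x^j\|}\sum_{l\le i}\chi_lJ^{l,j}\xi^l\qquad(i\le j).$$

**Lemma 1.** *If $\hat A$ is smooth at $x\in S$ and $\|Z^{i,j}\|\le\varepsilon/3$ for all $i\le j$, then $f_{\hat A}$ $\varepsilon$-matches $f_A$ at $x$.*

Our circuits need only the following weaker property, which concerns the output alone.

**Definition 6 (flatness).** The net is *flat* at noise levels $\sigma_1,\dots,\sigma_d$ if, for each $x\in S$, the noisy net $\varepsilon$-matches $f_A$ at $x$ with probability at least $3/4$.

**Lemma 2.** *Let $\sigma_i^2=\|A^i\|_F^2/(720q_i)$, so that $k=720q$. If for each $x\in S$ the weights $A+\sigma G$ are smooth at $x$ with probability at least $4/5$, then the net is flat at these noise levels.*

Both lemmas are proved in Appendix B.

## 4 Sparse Circuits

We now state the main result. Complete proofs are in Appendix C.

**Theorem 4.1.** *For every net $f_A$, all noise levels $\sigma_i$ and every $0<\delta<1$, there is a random ReLU circuit $g$ such that*
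$$\mathrm{TV}\big(g(x),\,f_{A+\sigma G}(x)\big)\le\delta\qquad\text{for every }x\in\mathbb R^n .$$
*With $\lambda=\lceil2\ln(52(n+H)/\delta)\rceil$, it always has $O((n+H+k)\lambda^4)$ wires, $O((n+H)\lambda)$ gates and depth $O(d\lambda^2)$.*

*If $\delta=1/20$ and the guarantee is required only for unit vectors $x$, then $n$ can be replaced by $\lceil2500k\rceil$ in all these bounds.*

All randomness is used in building $g$. Once built, it is an ordinary deterministic net.

**Corollary 4.2.** *If $f_A$ is flat, some ReLU circuit with*
$$O\big((H+k)\log^4(2+H+k)\log^2(2m)\big)$$
*wires $\varepsilon$-matches it on all of $S$. Under the hypothesis of Lemma 2, this is $\tilde O(q)$.*

By Example 2, this is optimal up to logarithms. On Example 1 with constant margin, the circuit has $O(\log^2m)$ wires, while every error-free pruning has $\Omega(\sqrt m)$ weights.

On a fixed input $u$, a noisy layer outputs a sample of $\mathcal N(Au,\sigma^2\|u\|^2I)$. We must produce this sample without computing $Au$. The key is that unbiased estimates of a mean suffice to sample a Gaussian with that mean, even when the law of the estimates is unknown.

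**Lemma 3.** *Let $X$ be a random variable with mean $\theta$ and $|X|\le1/\kappa$. A trial draws, independently, a standard Gaussian $z$ conditioned on $|z|\le\kappa$, a Poisson variable $N$ of mean $2$, copies $X_1,\dots,X_N$ of $X$, and uniform $\tau_1,\dots,\tau_N\in[-1,1]$. It passes if $zX_l\ge\tau_l$ for all $l$. Then a trial passes with probability at least $e^{-2}$. Given that it passes, $z$ has the law $\mathcal N(\theta,1)$ conditioned on $[-\kappa,\kappa]$.*

*Proof.* Fix $z$. Since $|zX_l|\le1$, each test succeeds independently with probability $(1+z\theta)/2$. So the trial passes with probability
$$\mathbb E\Big(\frac{1+z\theta}2\Big)^N=e^{z\theta-1}\ge e^{-2}.$$
The density of a passing $z$ on $[-\kappa,\kappa]$ is therefore proportional to $e^{-z^2/2+z\theta}$, and hence to $e^{-(z-\theta)^2/2}$. ∎

The estimates will come from pruned copies of a neuron. To keep them bounded we first rotate the layer's input. Pad it with zeros to a dimension $n'$ that is a power of two. Let $Q$ multiply the coordinates by independent random signs and then apply the normalized Hadamard matrix. One $Q$ serves the whole layer.

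> **Algorithm 1: Race$(w,\sigma,\lambda)$**, for one row $w$ of the layer.
>
> *Inputs at run time:* $v=Qu$ and $s=\sigma r$, where $r\ge\|u\|/2$.
>
> Put $\kappa=1+\sqrt{2\lambda}$ and $L=\lceil64\kappa^2\lambda^2\|w\|^2/\sigma^2\rceil$. A *pruned copy* is the linear gate
> $$Y=\frac{\|Qw\|_1}{L}\sum_{p=1}^L\operatorname{sgn}\big((Qw)_{j_p}\big)\,v_{j_p},$$
> where the indices $j_p$ are drawn independently with probabilities $|(Qw)_j|/\|Qw\|_1$. If $w=0$, put $Y=0$.
>
> *Construction.* Draw a pruned copy $Y_0$. For each trial $t=1,\dots,8\lambda$, draw $z_t$, $N_t$ and $\tau_{t,1},\dots,\tau_{t,N_t}$ as in Lemma 3, and draw fresh pruned copies $Y_{t,1},\dots,Y_{t,N_t}$.
>
> *Evaluation.* Trial $t$ passes if $z_t(Y_{t,l}-Y_0)\ge s\tau_{t,l}$ for all $l$. Output $Y_0+sz_t$ for the first trial that passes.

Because $z_t$ and $\tau_{t,l}$ are hard-wired, every test is a linear inequality in $(v,s)$. By Lemma 3, the selected offset $sz_t$ is essentially Gaussian with mean $\langle w,u\rangle-Y_0$. It therefore cancels the error of $Y_0$ in distribution.

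**Lemma 4.** *Let $A\in\mathbb R^{h\times n}$, $\sigma>0$, and let $\lambda\ge\max\{1,\ln n\}$ be an integer. There is a random ReLU circuit with inputs $(u,r)$ whose output, whenever $\|u\|\le2r$, is within*
$$(4n+47\lambda h)e^{-\lambda}$$
*of $\mathcal N(Au,\sigma^2r^2I)$ in total variation. It has $O(n\lambda+h\lambda^2+\lambda^4\|A\|_F^2/\sigma^2)$ wires, $O((n+h)\lambda)$ gates and depth $O(\lambda)$.*

Later layers cannot amplify an error in total variation. This is why no Lipschitz constant appears in Theorem 4.1.

**Some consequences.** (i) The construction never looks at data. For any data distribution and any loss in $[0,1]$, the expected losses of $g$ and of the noisy net differ by at most $\delta$. So a PAC-Bayes guarantee for the noisy net passes to the random sparse circuit.

(ii) The proof works for any activation function that is available as a gate.

(iii) Lemma 4 can be applied to each patch of a convolutional layer whose filter receives independent noise at each location. It does not cover noise that is shared across locations.

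## 5 Pruning within the Architecture

If no gates may be added, the lower bounds of Theorem 2.1 are attained at every depth.

> **Algorithm 2: Prune$(A,S)$.** Put $\ell=\ln(20md)$. For $i=1,\dots,d$ in order:
>
> 1. Compute $\hat u^{i-1}$ for every $x\in S$, using the layers already pruned.
> 2. For each entry $(a,b)$, with $0/0=0$, let
> $$\alpha_{ab}=\frac{|A^i_{ab}|}{\|A^i\|_F},\qquad y_{ab}=\max_{x\in S,\ j\ge i}\ \frac{\|J^{i,j}e_a\|}{\|J^{i,j}\|_F}\cdot\frac{|\hat u^{i-1}_b|}{\|\hat u^{i-1}\|}.$$
> 3. Keep each entry independently with probability
> $$p_{ab}=\min\Big\{1,\ 80\ell\Big(q_i\alpha_{ab}^2+\frac{\sqrt{q_i}}d\,\alpha_{ab}y_{ab}\Big)\Big\},$$
> and divide each kept entry by $p_{ab}$.
>
> The *$\zeta$-variant* uses $p_{ab}=\min\{1,360q_i\alpha_{ab}^2/\zeta\}$ instead.

**Theorem 5.1.** *Suppose that, with probability at least $1/2$, the output of Algorithm 2 is smooth at all $x\in S$. Then $f_A$ has a pruning of size $O((q+\sqrt{qm})\log(2md))$ that $\varepsilon$-matches it on all of $S$.*

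*If the same assumption holds for the $\zeta$-variant, then $f_A$ has a pruning of size $O(q/\zeta)$ that $\varepsilon$-matches it on all but a $\zeta$ fraction of $S$.*

The first term in $p_{ab}$ is the rule that Arora et al. use for vectors, and it controls variance. The second is a sensitivity score in the spirit of Baykal et al. It prevents any one rescaled weight from having a large effect on any one example. The square root arises because $\sum\alpha_{ab}^2=1$ while $\sum y_{ab}^2\le md$. The proof is in Appendix D.

## 6 Conclusions

Under the smoothness hypotheses above, the effective parameter count of a noise-stable net is also a count of wires. Reaching that count can require a change of architecture. Pruning alone stops, in the worst case, at the geometric mean of $q$ and the sample size.

The results are asymptotic, their constants are large, and we have run no experiments. We do not know whether the simulation is possible with only a constant-factor increase in depth, or whether the cost of hidden neurons can be removed when $H\gg k$. Our pruning lower bound uses a linear classifier, and it would be interesting to prove one for a wide hidden layer when all layers may be retrained.

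## A Complete proofs for Section 2

All labels below are $+1$. Normalizing the examples at the end changes no prediction.

*Proof of Theorem 2.1(a).* In $\mathbb R^m$, let $w=\mathbf 1/\sqrt m$, $\beta=\gamma+m^{-1/2}\le2\gamma$ and $x_t=\beta w-e_t$. Then $\langle w,x_t\rangle=\gamma$ and $\|x_t\|^2=\gamma^2+1-1/m\le2$. So the normalized margin is at least $\gamma/2$.

Suppose $v$ has $K$ nonzero entries and makes no error. If $K=m$, then $K\ge\sqrt m/\gamma$. Otherwise put $\Sigma=\sum_jv_j$. Correctness on $x_t$ means $v_t<\beta\Sigma/\sqrt m$. A coordinate with $v_t=0$ shows that $\Sigma>0$. Summing over the support gives $\Sigma<K\beta\Sigma/\sqrt m$, so $K>\sqrt m/(2\gamma)$. ∎

*Proof of Theorem 2.1(b).* Take $c_0\le1$. Then $K\le\sqrt m/\gamma\le\sqrt{mK}$, so $\gamma^{-2}\le K\le m$. Put $T=2\gamma K$ and $n=32m^3$. Let $\omega_1,\dots,\omega_n$ be independent and symmetric, with $|\omega_j|\le T$ and
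$$\Pr[|\omega_j|\ge t]=\min\{1,1/(2Tt)\}\qquad(0<t\le T).$$
Integrating the tail gives $\mathbb E\omega_j^2\le1$. Draw $m$ independent examples $x=(\gamma\mathbf 1+\omega)/\sqrt n$, and let $w=\mathbf 1/\sqrt n$.

*Margin.* By Chebyshev's inequality,
$$\Pr\Big[\Big|\tfrac1n\sum_j\omega_j\Big|>\tfrac\gamma2\Big]\le\frac4{n\gamma^2},\qquad \Pr\Big[\tfrac1n\sum_j\omega_j^2>2\Big]\le\frac{T^2}n .$$
Over all examples these probabilities sum to at most $8m^3/n=1/4$. Outside these events, $\langle w,x\rangle\ge\gamma/2$ and $\|x\|^2\le2\gamma^2+2\le4$. So the normalized margin is at least $\gamma/4$.

*Population error.* The zero vector errs everywhere, so let $v$ be $K$-sparse with $\|v\|_1=1$. The coordinates with $|v_j|\ge1/(2K)$ carry at least half of this norm. For each of them $\gamma/|v_j|\le T$, so
$$\Pr[|v_j\omega_j|\ge\gamma]=|v_j|/(4\gamma^2K).$$
Hence some $j$ has $|v_j\omega_j|\ge\gamma$ with probability at least $1-e^{-1/(8\gamma^2K)}\ge1/(16\gamma^2K)$.

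Condition on all the $|\omega_j|$ and fix such a $j$. By symmetry, with probability at least $1/4$ the term $v_j\omega_j$ is negative and the other terms have a nonpositive sum. Then $\sqrt n\langle v,x\rangle\le\gamma-\gamma=0$. So $v$ has population error at least $p=1/(64\gamma^2K)$.

*Training error.* We use Vapnik's relative deviation bound (Anthony and Shawe-Taylor, 1993). For a class with growth function $\Pi$, population error $R$ and training error $\hat R$, it states
$$\Pr\big[\exists v:\ R(v)-\hat R(v)>t\sqrt{R(v)}\big]\le4\,\Pi(2m)\,e^{-mt^2/4}.$$
By Sauer's lemma on each support, $K$-sparse classifiers have $\Pi(2m)\le(n(2m+1))^K$. Take $t=\sqrt p/2$. Then $mt^2/4\ge K\ln m/(1024c_0^2)$, so the right side is below $1/2$ for small $c_0$. Thus, with positive probability, the margin condition holds and every $K$-sparse $v$ has $\hat R(v)\ge p/2$. ∎

## B Complete proofs for Section 3

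Definition 4 gives, for $x\in S$ and $l\le j$,
$$\chi_l\,\|J^{l,j}\|_F\,\|A^l\|_F\,\|\hat u^{l-1}\|\le\frac{2c}{\mu_l\mu_{l\to}}\|x^j\|=\frac{2\varepsilon\sqrt{q_l}}d\|x^j\|.\tag{1}$$

*Proof of Lemma 1.* Let $R^{l,j}(\eta)=M^{l,j}(x^l+\eta)-J^{l,j}(x^l+\eta)$, so that $R^{j,j}=0$. We have $\bar\eta^1=0$, and $M^{l,j}(x^l+\bar\eta^l)=M^{l-1,j}(x^{l-1}+\eta^{l-1})$ for $l\ge2$. Telescoping gives
$$\eta^j=\sum_{l\le j}\big[M^{l,j}(x^l+\eta^l)-M^{l,j}(x^l+\bar\eta^l)\big]=\sum_{l\le j}J^{l,j}\xi^l+\sum_{l<j}\big[R^{l,j}(\eta^l)-R^{l,j}(\bar\eta^l)\big].$$
Omitting the term $J^{j,j}\xi^j$ gives $\bar\eta^j$.

We show by induction on $j$ that $\|\eta^j\|,\|\bar\eta^j\|\le\varepsilon\|x^j\|$. Suppose this holds below $j$. For $2\le l\le j$ we have $\|\hat u^{l-1}\|\le\|\hat x^{l-1}\|\le2\|x^{l-1}\|\le2c\|u^{l-1}\|$, so $\chi_l=1$. Also $\chi_1=1$. Hence the linear sum is $\|x^j\|Z^{j,j}$ or $\|x^j\|Z^{j-1,j}$, and has norm at most $\varepsilon\|x^j\|/3$. There are fewer than $2d$ remainder terms, each of norm at most $\varepsilon\|x^j\|/(3d)$ by smoothness. This completes the induction, and $j=d$ gives the lemma. ∎

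*Proof of Lemma 2.* Fix $x$ and $j$. Given the earlier layers, $\xi^l$ has law $\mathcal N(0,\sigma_l^2\|\hat u^{l-1}\|^2I)$. So $(Z^{i,j})_{i\le j}$ is a martingale. By (1), each increment has second moment at most $4\varepsilon^2/(720d^2)$, and therefore $\mathbb E\|Z^{j,j}\|^2\le\varepsilon^2/(180d)$. Doob's inequality gives
$$\Pr\big[\max_i\|Z^{i,j}\|>\varepsilon/3\big]\le1/(20d).$$
After a union bound over $j$, Lemma 1 applies with probability at least $4/5-1/20=3/4$. ∎

## C Complete proofs for Section 4

### C.1 One layer

*Proof of Lemma 4.* Compute $v=Qu$ by the fast Hadamard transform, with $n'<2n$. This takes $O(n\lambda)$ wires and depth $O(\lambda)$. Then apply Algorithm 1 independently to each row $w$.

*The gates.* With $W=e^\lambda$, define
$$V_t=\sum_{l\le N_t}\phi\big(s\tau_{t,l}-z_t(Y_{t,l}-Y_0)\big),\qquad P_t=\phi(s-WV_t),\qquad F_t=\phi\Big(P_t-\sum_{t'<t}P_{t'}\Big).$$
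The output is $Y_0+\sum_tz_tF_t$. If $\sum_tN_t>32\lambda$, discard these gates and output $0$ instead.

Each row thus uses $O(\lambda)$ gates in constant depth. Its number of wires is $O(\lambda L+\lambda^2)=O(\lambda^2+\lambda^4\|w\|^2/\sigma^2)$. Summing over rows gives the size bounds.

If $r=0$, then $u=0$ and every output is $0$, as required. Assume $r>0$. Call a test a *near tie* if
$$0<s\tau_{t,l}-z_t(Y_{t,l}-Y_0)<s/W.$$
Without near ties, $P_t=s$ for passing trials and $P_t=0$ for the others. Then $F_t=s$ for the first passing trial and $F_t=0$ for the rest, so the gates implement Algorithm 1.

*The pruned copies.* By Hoeffding's inequality and a union bound,
$$\|v\|_\infty\le\|u\|\sqrt{2\lambda/n'}$$
except with probability $4ne^{-\lambda}$. Fix a $Q$ for which this holds. The rows are now independent. So it suffices to show that one row is within $47\lambda e^{-\lambda}$ of $\mathcal N(\nu,s^2)$, where $\nu=\langle w,u\rangle$.

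A pruned copy averages $L$ independent terms with mean $\langle Qw,Qu\rangle=\nu$. Each has magnitude at most $\|Qw\|_1\|v\|_\infty\le2\sqrt{2\lambda}\,\|w\|r$. Hoeffding's inequality and the choice of $L$ give
$$\Pr\big[|Y-\nu|>ts/(2\kappa)\big]\le2e^{-\lambda t^2}\qquad(t>0).\tag{2}$$
Let $\tilde Y$ be $Y$ clipped to $[\nu-s/(2\kappa),\,\nu+s/(2\kappa)]$, and let $\tilde\nu=\mathbb E\tilde Y$. By (2),
$$|\tilde\nu-\nu|\le\frac s{2\kappa}\int_1^\infty2e^{-\lambda t^2}dt\le se^{-\lambda}.$$

*An ideal race.* For the analysis, run Algorithm 1 with clipped copies, exact comparisons and infinitely many trials. Let $Y_0$ and the first $8\lambda$ trials use the same randomness as the circuit.

Given $\tilde Y_0$, the variables $(\tilde Y_{t,l}-\tilde Y_0)/s$ are i.i.d. and bounded by $1/\kappa$. Their mean is $\theta=(\tilde\nu-\tilde Y_0)/s$. By Lemma 3, the first passing $z$ has law $\mathcal N(\theta,1)$ conditioned on $[-\kappa,\kappa]$. Since $|\theta|\le1$, this conditioning removes mass at most $2e^{-(\kappa-1)^2/2}=2e^{-\lambda}$.

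So for every value of $\tilde Y_0$, the ideal output $\tilde Y_0+sz$ is within $2e^{-\lambda}$ of $\mathcal N(\tilde\nu,s^2)$. Pinsker's inequality gives
$$\mathrm{TV}\big(\mathcal N(a,s^2I),\mathcal N(b,s^2I)\big)\le\|a-b\|/(2s).\tag{3}$$
Hence the ideal output is within $3e^{-\lambda}$ of $\mathcal N(\nu,s^2)$.

*Comparison with the circuit.* The number of tests in the first $8\lambda$ trials is Poisson with mean $16\lambda$. The circuit agrees with the ideal race unless one of the following events occurs.

| Event | Probability at most |
|---|---|
| $Y_0$ or a copy in these trials is clipped | $(1+16\lambda)\cdot2e^{-\lambda}$ |
| Some test is a near tie | $16\lambda/(2W)=8\lambda e^{-\lambda}$ |
| There are more than $32\lambda$ tests | $(e/4)^{16\lambda}\le e^{-\lambda}$ |
| The first $8\lambda$ ideal trials all fail | $(1-e^{-2})^{8\lambda}\le e^{-\lambda}$ |

The total distance for one row is at most $(7+40\lambda)e^{-\lambda}\le47\lambda e^{-\lambda}$. ∎

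The circuit also has to compute the scale $r$. The following construction is that of Ben-Tal and Nemirovski.

**Lemma 5.** *For an integer $\lambda\ge\max\{1,\ln n\}$, a ReLU circuit with $O(n\lambda)$ wires and depth $O(\lambda^2)$ computes $r(u)$ with $(1-e^{-\lambda})\|u\|\le r(u)\le\|u\|$ for all $u\in\mathbb R^n$.*

*Proof.* Note that $|a|=\phi(a)+\phi(-a)$. For a vector in the plane, take absolute values of both coordinates, so that its angle lies in $[0,\pi/2]$. At step $p=1,\dots,2\lambda$, rotate it by $-\pi/2^{p+1}$ and take the absolute value of the second coordinate. This preserves length and leaves the angle in $[0,\pi/2^{p+1}]$. The final first coordinate is between $1-2\cdot16^{-\lambda}$ and $1$ times the length.

Combine the $n$ coordinates in pairs along a binary tree of depth $\lceil\log_2n\rceil\le2\lambda$. The relative error is at most $4\lambda16^{-\lambda}\le e^{-\lambda}$. ∎

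### C.2 The whole net

*Proof of Theorem 4.1.* For each layer, feed its input $u$ and the value $r(u)$ from Lemma 5 into an independent circuit from Lemma 4. This is allowed because $r(u)\ge\|u\|/2$. Apply $\phi$ between layers.

The density of $\mathcal N(\nu,\sigma_i^2\|u\|^2)$ is everywhere at least $1-e^{-\lambda}$ times that of $\mathcal N(\nu,\sigma_i^2r(u)^2)$. So the approximate norm costs at most $e^{-\lambda}$ per neuron. For every $u$, simulated layer $i$ is therefore within
$$(4h^{i-1}+48\lambda h^i)e^{-\lambda}$$
of $\mathcal N(A^iu,\sigma_i^2\|u\|^2I)$, where $h^0=n$.

Fix $x$. In both the circuit and the noisy net, different layers use independent randomness. So in both, the successive layer outputs form a Markov chain. Coupling the chains step by step bounds their distance by
$$52\lambda(n+H)e^{-\lambda}\le52(n+H)e^{-\lambda/2}\le\delta .$$
The size bounds follow by summing over layers.

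*Removing the input dimension.* Let $\|x\|=1$. If $A^1=0$, the first layer consists of Gaussian constants and reads no input, so assume $A^1\neq0$. Let $a_j$ be its columns, and put $\pi_j=\|a_j\|^2/\|A^1\|_F^2$ and $n_1=\lceil2500k\rceil$. Draw $j_1,\dots,j_{n_1}$ independently from $\pi$. Define a vector $\bar x$ and a matrix $B$ by
$$\bar x_l=\frac{x_{j_l}}{\sqrt{n_1\pi_{j_l}}},\qquad Be_l=\frac{a_{j_l}}{\sqrt{n_1\pi_{j_l}}}.$$
Then $\|B\|_F=\|A^1\|_F$, $\mathbb E\|\bar x\|^2\le1$ and $\mathbb EB\bar x=A^1x$. Moreover
$$\mathbb E\|B\bar x-A^1x\|^2\le\frac1{n_1}\sum_{j:\pi_j>0}\frac{\|a_j\|^2x_j^2}{\pi_j}\le\frac{\|A^1\|_F^2}{n_1}\le\frac{\sigma_1^2}{2500}.$$

For the first layer, use Lemma 4 with matrix $5B$, input $u=\bar x/5$ and $r=1$. The condition $\|u\|\le2$ fails with probability at most $1/100$. By (3), replacing the mean $A^1x$ by $B\bar x$ costs at most $1/100$ on average. Now run the preceding argument with input dimension $n_1$ and error $3/100$. The total error is at most $1/20$. ∎

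*Proof of Corollary 4.2.* Use the second part of Theorem 4.1. At each $x\in S$, one circuit $\varepsilon$-matches $f_A$ with probability at least $3/4-1/20=0.7$. Take $t$ independent circuits, where $t$ is the least odd integer exceeding $13\ln(2m)$. By Hoeffding's inequality, a majority of them match at $x$ except with probability $e^{-0.08t}\le1/(2m)$.

So with probability at least $1/2$, their coordinatewise median matches on all of $S$. Each median takes $O(t^2)$ comparators, and each comparator takes $O(1)$ wires because $\max(a,b)=a+\phi(b-a)$. This gives the stated size. Under Lemma 2 we have $H+k\le721q$. ∎

## D Complete proofs for Section 5

We use the Bernstein form of Theorem 3.4 of Pinelis (1994). Let $(Z_t)$ be a martingale in a Hilbert space with $Z_0=0$. Suppose its increments have norm at most $B$, and their conditional second moments sum to at most $V$, almost surely. Then
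$$\Pr\big[\max_t\|Z_t\|\ge z\big]\le2\exp\Big(-\frac{z^2}{2V+2Bz/3}\Big).\tag{4}$$

*Proof of Theorem 5.1.* Fix $x\in S$ and $j$. Reveal the coin tosses of layers $1,\dots,j$ one at a time, in layer order. Let $I_{ab}$ indicate that the nonzero entry $(a,b)$ of layer $i$ is kept. That entry contributes the increment
$$X=\frac{\chi_i}{\|x^j\|}\Big(\frac{I_{ab}}{p_{ab}}-1\Big)A^i_{ab}\,\hat u^{i-1}_b\,J^{i,j}e_a .$$
These increments form a martingale whose value at the end of layer $i$ is $Z^{i,j}$. Entries with $p_{ab}=1$ contribute zero.

Let $y_{ab}(x,j)$ be the quantity maximized in Algorithm 2. Its squares sum to at most $1$ over $(a,b)$. For $p_{ab}<1$, inequality (1) gives
$$\|X\|\le\frac{2\varepsilon\sqrt{q_i}}d\cdot\frac{\alpha_{ab}\,y_{ab}(x,j)}{p_{ab}}\le\frac{\varepsilon}{40\ell},$$
$$\mathbb E\big[\|X\|^2\mid\text{past}\big]\le\frac{4\varepsilon^2q_i}{d^2}\cdot\frac{\alpha_{ab}^2\,y_{ab}(x,j)^2}{p_{ab}}\le\frac{\varepsilon^2\,y_{ab}(x,j)^2}{20\ell d^2}.\tag{5}$$
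Apply (4) with $B=\varepsilon/(40\ell)$, $V=\varepsilon^2/(20\ell)$ and $z=\varepsilon/3$. The failure probability is at most $2e^{-20\ell/19}\le1/(10md)$. After a union bound, $\|Z^{i,j}\|\le\varepsilon/3$ for all $x,i,j$ with probability at least $9/10$.

In each layer $\sum_{a,b}y_{ab}^2\le md$, so $\sum_{a,b}\alpha_{ab}y_{ab}\le\sqrt{md}$. The expected number of surviving weights is therefore at most
$$80\ell\sum_i\Big(q_i+\sqrt{q_im/d}\Big)\le80\ell\big(q+\sqrt{qm}\big).$$
By Markov's inequality, the actual number exceeds ten times this bound with probability at most $1/10$. Smoothness fails with probability at most $1/2$. So all three requirements hold together with probability at least $3/10$, and Lemma 1 gives the first claim.

For the $\zeta$-variant, the first inequality in (5) gives $\mathbb E\|Z^{j,j}\|^2\le\varepsilon^2\zeta/(90d)$. By Doob's inequality and a union bound over $j$, a fixed $x$ violates the bound on $Z$ with probability at most $\zeta/10$. So with probability at least $9/10$, at most a $\zeta$ fraction of $S$ violates it. With probability at least $9/10$, at most $3600q/\zeta$ weights survive. Intersecting these events with smoothness and applying Lemma 1 finishes the proof. ∎
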